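# Reuse Stabilizes TENGraD: The Exact Stability Threshold of Mini-Batch Fisher-block Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

TENGraD is a natural gradient method that inverts the Fisher block of each layer exactly on a mini-batch and reuses the inverse for $T$ steps. Its convergence guarantee assumes a full batch and no reuse. We determine when linear convergence survives without these assumptions. The answer is a closed-form index $\mathcal R$ of the batch fraction, the damping, the reuse period and the spectral bounds of the layer Gram matrices. If $\mathcal R<1$, every network with a sufficiently stable Jacobian converges linearly at small learning rates. If $\mathcal R>1$, some network is unstable however small the learning rate. Reuse, introduced to save time, turns out to stabilize training: convergence is guaranteed for all batch sizes and dampings exactly when the condition number is at most an explicit $\kappa_T=16T^2-6+\mathcal O(T^{-2})$. Without reuse, Gaussian-initialized wide ReLU networks of every depth are unstable on an open set of normalized datasets, even if each batch omits only one sample.

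## 1 Introduction

Natural Gradient Descent (NGD) [1] preconditions the gradient with the Fisher matrix. Practical variants make two approximations: they keep one diagonal block per layer, and they estimate it on a mini-batch. TENGraD, proposed by Soori *et al.* [2], isolates these approximations because it inverts the resulting blocks exactly. Its experiments use batches of 128 samples and recompute the inverse every 100 steps.

Full-batch analyses of NGD start from Zhang *et al.* [3], who derive a linear rate from a positive definite Gram matrix and a stable Jacobian. Karakida and Osawa [4], Soori *et al.* [2] and Bahamou *et al.* [5] obtain such rates for block-diagonal Fisher matrices. With small damping, the rate in [2] is independent of the condition number.

Mini-batch analyses avoid one of the difficulties. The stochastic guarantee for the layer-wise method SENG [6] assumes that the Fisher estimate and the gradient are independent. Cai *et al.* [7] allow a shared batch but use a single block. Goldshlager *et al.* [8] prove global convergence with a shared batch, again for a single block, under squared volume sampling. That distribution depends on the Gram matrix, so different layers would require different batches.

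Dependence between a preconditioner and a gradient is known to cause bias [9], and it can prevent Adam from converging [10]. For linear systems, Lorenz *et al.* [11] study the related Kaczmarz method with a mismatched adjoint and give convergence conditions in terms of the expected iteration matrices of each instance. To our knowledge, no earlier work gives a sharp convergence condition for layer-wise NGD with a shared batch, or identifies how reuse changes it.

**Motivation and contributions**: Consider a linearized network with two samples, batch size one, no damping, no reuse, and layer Gram matrices

$$G_1=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad G_2=\begin{pmatrix}5&2\\2&1\end{pmatrix}.$$

A step on sample $i$ subtracts $2\eta r_i$ from its own residual $r_i$ and $2.4\eta r_i$ from the other residual. If the residuals have opposite signs and $\eta<1/2$, the signs persist and $|r_1|+|r_2|$ increases at every step. Yet the full-batch method converges, and so does mini-batch NGD with a single block. We ask when the two approximations can be combined. Our contributions are:

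- A convergence criterion for mini-batch TENGraD with reuse, and a matching construction showing that its threshold is exact (Theorems 1 and 2).
- The exact reuse period, damping and batch size needed for stability. For condition number $\kappa$, the critical period is asymptotically $\sqrt\kappa/4$ (Corollaries 1 and 2).
- Instability without reuse for standard wide ReLU networks, at every depth $L\ge2$ and every batch size $3\le m<n$ (Theorem 3).

## 2 Background and Definitions

We use the setting of [2, Section 4]. A single-output network with parameters $W=(W_1,\dots,W_L)$ has outputs $u(W)\in\mathbb R^n$ on $n$ samples. The residual is $r(W)=u(W)-y$ and the loss is $\frac12\|r\|^2$.

***Jacobian and Gram matrices.*** We take $u$ to be locally Lipschitz. The Jacobian $J(W)=[J_1,\dots,J_L]$ returned by backpropagation equals its derivative almost everywhere. We write $J(k)$ and $r(k)$ for the values at the iterate $W(k)$. The layer Gram matrices at initialization are $G_l=J_l(0)J_l(0)^\top$.

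***Update rule with reuse.*** The batches $B_0,B_1,\dots$ are independent uniform $m$-subsets of $[n]$, and $\Pi_B$ is the coordinate projection onto $B$. The Fisher blocks are refreshed on the current batch every $T$ steps. With $\bar k=T\lfloor k/T\rfloor$, learning rate $\eta$ and damping $\alpha>0$, the update is

$$W_l(k+1)=W_l(k)-\eta\Big(\tfrac1mJ_l(\bar k)^\top\Pi_{B_{\bar k}}J_l(\bar k)+\alpha I\Big)^{-1}\tfrac1mJ_l(k)^\top\Pi_{B_k}r(k).\tag{1}$$

We call the $T$ steps that share an inverse a *cycle*. The case $T=1$ means no reuse.

***Notations.*** Throughout,

$$p=m/n,\qquad q=1-p,\qquad \delta=m\alpha,\qquad t=(T-1)/\delta .$$

Norms are Euclidean or spectral, $\preceq$ is the order on symmetric matrices, $e_i$ is a coordinate vector and $\mathbf 1$ is the all-ones vector. The numbers $0<a<b$ are spectral bounds, and $\kappa=b/a$.

## 3 Expected Update with Reused Fisher-blocks

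Consider one layer with a fixed Jacobian $J$ and $G=JJ^\top$. Let $H_B$ be the matrix $(G_{BB}+\delta I)^{-1}$ padded with zeros to size $n\times n$, and let $H=\mathbb E H_B$. The Woodbury identity gives

$$J(J^\top\Pi_BJ+\delta I)^{-1}J^\top\Pi_B=GH_B,\qquad J(J^\top\Pi_BJ+\delta I)^{-1}J^\top=\tfrac1\delta(G-GH_BG).$$

The first identity describes the refresh step. The second describes the other $T-1$ steps, whose gradient batches are independent of $B$ and have $\mathbb E\Pi=pI$. To first order in $\eta$, a cycle therefore multiplies the expected residual by $I-\eta N$, where

$$N=\sum_{l=1}^LN(G_l),\qquad N(G)=GH+tp\,(G-GHG).\tag{2}$$

We call $N$ the *drift matrix*. It need not be symmetric.

### 3.1 Bounds on the Expected Inverse

The matrix $H$ averages $\binom nm$ inverses, but the spectrum of $G$ controls it from both sides. Put

$$s_1=qa+\delta,\qquad s_2=qb+\delta.$$

**Lemma 1.** *If $aI\preceq G\preceq bI$, then*

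$$p(pG+s_2I)^{-1}\preceq H\preceq p(pG+s_1I)^{-1}.$$

*Consequently, there is a symmetric $S$ with $s_1I\preceq S\preceq s_2I$ such that*

$$N(G)=\Phi(G,S):=pG(pG+S)^{-1}(I+tS).\tag{3}$$

These bounds have the form of the Hashin–Shtrikman bounds for composite materials [12], and we likewise prove them with primal and dual trial vectors. The lower bound can also be derived from a comparison in Qu *et al.* [13].

Note that $\Phi(G,S)=(G^{-1}+pS^{-1})^{-1}\cdot p(S^{-1}+tI)$ is a product of two positive definite matrices, so its eigenvalues are positive. Instability can only arise from the sum over layers.

### 3.2 The Stability Index

Define

$$h_i=1+ts_i,\qquad P=ab\,h_1h_2,\qquad D=(a+\delta)(b+\delta),$$

and the *stability index*

$$\boxed{\ \mathcal R=\frac{q\,(b-a)^2}{4\big(pP+\sqrt{PD}\big)}\ }\tag{4}$$

**Lemma 2.** *(i) If $\mathcal R<1$, there is $\mu=\mu(a,b,p,\delta,T)>0$ such that $w^\top\Phi(G,S)w\ge\mu\|w\|^2$ for all $w$, whenever $aI\preceq G\preceq bI$ and $s_1I\preceq S\preceq s_2I$.*

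*(ii) If $\mathcal R>1$, there are a symmetric $2\times2$ matrix $\bar G$ with eigenvalues $a,b$ and a unit vector $w$ such that $w^\top\Phi(\bar G,\mathrm{Diag}(s_1,s_2))\,w<0$.*

The constant $\mu$ is given in (7). The proof is an extremal problem for a symmetrized product of two matrices with known spectral bounds, a type of problem solved by Strang [14].

## 4 Linear Convergence and Instability in Mini-Batch TENGraD

We use the Gram matrix and Jacobian conditions of [2, 3], with free constants.

**Assumption 1.** $aI\preceq G_l\preceq bI$ for every $l\in[L]$.

**Assumption 2** (with constants $\varepsilon,\Gamma$)**.** $\|J(W)-J(0)\|\le\varepsilon$ whenever $\|W-W(0)\|\le\Gamma\|r(0)\|$.

If $J$ is continuous at $W(0)$, Assumption 2 holds with any prescribed constants once the labels are close enough to the initial outputs. This applies to all the networks constructed below.

**Theorem 1.** *Suppose $\mathcal R<1$ and let $\beta\in(0,1)$. There are $\varepsilon,\Gamma,\eta_0>0$, depending only on $a,b,p,\delta,T,L,\beta$, with the following property. Under Assumptions 1 and 2, for each $0<\eta\le\eta_0$, the iteration (1) satisfies with probability at least $1-\beta$*

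$$\|r(jT)\|^2\le\beta^{-1}(1-\eta L\mu)^j\,\|r(0)\|^2\qquad\text{for all }j\ge0 .$$

For the converse, call an instance *unstable* if $N$ has an eigenvalue with negative real part. This property does not involve the labels or the learning rate. The next result gives its meaning for the iteration.

**Proposition 1.** *Consider an unstable instance satisfying Assumption 1.*

*(i) For the network linearized at $W(0)$ and every sufficiently small $\eta>0$, the quantity $\mathbb E\|r(jT)\|^2$ grows exponentially in $j$ for almost every $r(0)$. If $T=1$, this holds for every $\eta>0$.*

*(ii) For almost every unit vector $v$, and all $\Lambda>1$ and $\beta\in(0,1)$, there are $\varepsilon,\Gamma,\eta_0>0$ with the following property. If $r(0)$ is any nonzero multiple of $v$, Assumption 2 holds and $0<\eta\le\eta_0$, then the nonlinear iteration (1) reaches $\|r(k)\|\ge\Lambda\|r(0)\|$ with probability at least $1-\beta$.*

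**Theorem 2.** *Fix $a,b,\delta,T$ and a rational $p\in(0,1)$ with $\mathcal R>1$. For every sufficiently large $L$, there are arbitrarily large $n$ and $L$-layer linear networks on $n$ orthonormal inputs that satisfy Assumption 1 and are unstable with $m=pn$ and $\alpha=\delta/m$.*

By Proposition 1(ii), the conclusion of Theorem 1 thus fails when $\mathcal R>1$, whatever its constants. The networks in Theorem 2 have specially chosen weights. Instability also occurs at the usual random initialization.

**Theorem 3.** *Let $T=1$, $L\ge2$, $3\le m<n$ and $d\ge m$. Consider a fully connected, bias-free $L$-layer ReLU network with equal hidden widths. Its weights are independent centered Gaussians, with an arbitrary positive variance in each layer. There is a nonempty open set of datasets of $n$ unit vectors in $\mathbb R^d$, each with a constant $\alpha_0>0$, for which the following holds with probability tending to one as the width grows:*

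*$\lambda_0:=\min_l\lambda_{\min}(G_l)$ is positive, and the instance is unstable for all $0<\alpha\le\alpha_0\lambda_0$.*

The full-batch theorem of [2] allows every damping $0<\alpha\le4\lambda_0/(9n)$. Theorem 3 shows that it does not extend even to $m=n-1$. All proofs are in the Appendix.

## 5 Consequences for Reuse, Damping and Batch Size

The index (4) decreases as $T$ grows. Maximizing it over the batch fraction and the damping gives the exact range of condition numbers that reuse protects.

**Corollary 1.** *Let $\kappa_T>1$ solve*

$$\frac{(\kappa_T+1)^2}{\kappa_T}=8T\big(T+\sqrt{T^2-1}\big).\tag{5}$$

*If $\kappa\le\kappa_T$, Theorem 1 applies for every batch size and every positive damping. If $\kappa>\kappa_T$, some instance satisfying Assumption 1 is unstable. If $(\kappa+1)^2/\kappa>16T^2$, there is such an instance with only two layers (and unnormalized inputs).*

Expanding (5) gives $\kappa_T=16T^2-6+\mathcal O(T^{-2})$, so two layers already attain the threshold up to an additive constant.

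*Table 1: The threshold (5). The last column is the period used in the experiments of [2].*

| Reuse period $T$ | 1 | 2 | 10 | 100 |
|---|---|---|---|---|
| $\kappa_T$ (rounded) | 5.83 | 57.7 | 1,594 | 159,994 |

Without reuse, stability has to come from the damping or the batch size.

**Corollary 2.** *For $T=1$, we have $\mathcal R<1$ if and only if*

$$\sqrt{(a+\delta)(b+\delta)}>\frac{q(b-a)^2-4pab}{4\sqrt{ab}} .$$

*This holds for all $\delta>0$ if and only if*

$$\frac mn\ge1-\frac{8\kappa}{(\kappa+1)^2}.$$

*For fixed $p<1$ and $\kappa\to\infty$, the critical value of $\delta$ is $(1+o(1))\,qb\sqrt\kappa/4$.*

Both remedies are costly in the worst case. With vanishing damping, a batch may omit only about a fraction $8/\kappa$ of the data. With a fixed batch fraction, $\delta$ must exceed the largest Gram eigenvalue by a factor of order $\sqrt\kappa$. The preconditioner is then within $1+\mathcal O(\kappa^{-1/2})$ of a multiple of the identity.

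## 6 Conclusion

Mini-batch TENGraD has the exact worst-case stability threshold $\mathcal R=1$, and reusing the inverse for about $\sqrt\kappa/4$ steps secures stability for all batch sizes and dampings.

The threshold is exact over all depths and dataset sizes, and may be more permissive for a particular small depth. We do not decide the boundary case $\mathcal R=1$. We also do not optimize $\mu$ or $\eta_0$, so the results do not say that longer reuse trains faster. They concern the iteration (1) with squared loss, without momentum, weight decay or reshuffling.

## A Appendix

### A.1 Outline

Section A.2 proves Lemmas 1 and 2. Section A.3.1 relates the drift matrix to the nonlinear iteration and proves Theorem 1 and Proposition 1. Sections A.3.2 and A.3.3 construct the unstable networks. Section A.4 proves the corollaries.

### A.2 Proofs of Section 3

**Proof of Lemma 1.** Write $\tilde G=G+\delta I$ and $\Pi=\Pi_B$. We have $\mathbb E(\Pi-pI)=0$ and $\mathbb E(\Pi-pI)^2=pqI$. For every $x$,

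$$x^\top H_Bx=\max_{z=\Pi z}\big(2x^\top z-z^\top\tilde Gz\big).\tag{6}$$

For the lower bound, take $g=(pG+s_2I)^{-1}x$ and $z=\Pi g$. Then $\mathbb E\,x^\top z=p\,x^\top g$ and

$$\mathbb E\,z^\top\tilde Gz\le p^2g^\top\tilde Gg+pq(b+\delta)\|g\|^2=p\,x^\top g .$$

Hence $x^\top Hx\ge p\,x^\top g$.

For the upper bound, suppose $\Pi v=\Pi x$. Replacing $x$ by $v$ in (6) and dropping the constraint gives $x^\top H_Bx\le v^\top\tilde G^{-1}v$. Take

$$g=(pG+s_1I)^{-1}x,\qquad v=p\tilde Gg+(a+\delta)(\Pi-pI)g.$$

Since $x=p\tilde Gg+q(a+\delta)g$, we have $\Pi v=\Pi x$. Therefore

$$x^\top Hx\le\mathbb E\,v^\top\tilde G^{-1}v\le p^2g^\top\tilde Gg+pq(a+\delta)\|g\|^2=p\,x^\top g .$$

Inverting the two bounds shows that $S=pH^{-1}-pG$ lies between $s_1I$ and $s_2I$. Finally, $H=p(pG+S)^{-1}$ gives $G-GHG=G(pG+S)^{-1}S$, and (3) follows from (2). ∎

**Proof of Lemma 2.** Put $\Xi=S(I+tS)^{-1}$, $\xi_i=s_i/h_i$ and $c_\pm=\frac12(1/a\pm1/b)$. Then $\xi_1I\preceq\Xi\preceq\xi_2I$, and $G^{-1}=c_+I+c_-E$ with $E$ symmetric and $\|E\|\le1$. From (3),

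$$p\,\Phi^{-1}=p(I+tS)^{-1}+\Xi G^{-1}=pI+(c_+-pt)\Xi+c_-\Xi E .$$

*Reduction to one variable.* For a unit vector $x$, write $x^\top\Xi x=\theta_1\xi_1+\theta_2\xi_2$ with $\theta_i\ge0$ and $\theta_1+\theta_2=1$. Since $(\Xi-\xi_1I)(\xi_2I-\Xi)\succeq0$, we have $\|\Xi x\|^2\le\theta_1\xi_1^2+\theta_2\xi_2^2$. Thus

$$p\,x^\top\Phi^{-1}x\ge f(\theta):=p+(c_+-pt)(\theta_1\xi_1+\theta_2\xi_2)-c_-\sqrt{\theta_1\xi_1^2+\theta_2\xi_2^2}.$$

Equality holds in dimension two for $S=\mathrm{Diag}(s_1,s_2)$, $x=(\sqrt{\theta_1},\sqrt{\theta_2})^\top$, and $E$ the reflection sending $x$ to $-\Xi x/\|\Xi x\|$. The corresponding $G$ has eigenvalues $a,b$. Let $\nu=\min_\theta f(\theta)$.

*The sign of $\nu$.* Put $z_i=\theta_i\xi_i$ and $\Omega=(b-a)^2$. The first two terms of $f$ sum to $\sum_iz_i(c_++p/s_i)>0$. Also,

$$\theta_1\xi_1^2+\theta_2\xi_2^2=(z_1+z_2)^2+z_1z_2\frac{q^2\Omega}{s_1s_2h_1h_2}.$$

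Taking a difference of squares, $f(\theta)$ has the sign of

$$\Big(\sum_iz_i\frac{s_i+pa}{as_i}\Big)\Big(\sum_iz_i\frac{s_i+pb}{bs_i}\Big)-\frac{z_1z_2}{ab\,s_1s_2}\cdot\frac{q^2\Omega^2}{4P}.$$

This is positive if $z_1z_2=0$. Otherwise use

$$(s_1+pa)(s_2+pb)=D,\qquad (s_2+pa)(s_1+pb)=D+pq\Omega .$$

By Cauchy–Schwarz, the product of the two sums is at least $z_1z_2X^2/(ab\,s_1s_2)$, where $X=\sqrt D+\sqrt{D+pq\Omega}$. Equality holds for some ratio $z_1/z_2\in(0,\infty)$. Hence $\nu$ has the sign of $X-Y$, where $Y=q\Omega/(2\sqrt P)$.

If $q=0$, then $\mathcal R=0$ and $\nu>0$. If $q>0$, then $X$ is the unique positive root of $X^2-2\sqrt D X-pq\Omega$, and

$$Y^2-2\sqrt D\,Y-pq\Omega=\frac{q\Omega}{4P}\big(q\Omega-4\sqrt{PD}-4pP\big).$$

So in all cases $\nu$ has the sign of $1-\mathcal R$.

*Conclusion.* For $x=\Phi w$ we have $w^\top\Phi w=x^\top\Phi^{-1}x$. If $\nu>0$, this is at least $(\nu/p)\|\Phi w\|^2$. Since $\|p\Phi^{-1}\|\le p/h_1+\xi_2/a$, part (i) holds with

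$$\mu=\frac{p\,\nu}{(p/h_1+\xi_2/a)^2}.\tag{7}$$

If $\nu<0$, the equality case gives (ii) with $w$ proportional to $\Phi^{-1}x$. ∎

### A.3 Proofs of Section 4

#### A.3.1 From the Drift Matrix to the Iteration

Write $\rho_j=\|r(jT)\|$ and assume $\rho_0>0$. Let $\mathcal F_j$ be generated by the batches drawn before step $jT$.

**Lemma 3.** *There is $C=C(b,\delta,T,L)\ge1$ with the following property. Let Assumptions 1 and 2 hold with $\varepsilon\le1$, and let $\eta\le1/C$. If*

$$\|W(jT)-W(0)\|+C\eta\rho_j\le\Gamma\rho_0,$$

*then $\|W(jT+T)-W(jT)\|\le C\eta\rho_j$ and*

$$r(jT+T)=(I-\eta Z_j)\,r(jT)+\mathcal E_j,\qquad\|\mathcal E_j\|\le C\eta(\varepsilon+\eta)\rho_j .$$

*Here $Z_j$ depends only on the batches of cycle $j$, $\|Z_j\|\le C$, and $\mathbb EZ_j=N$.*

**Proof of Lemma 3.** Let $M=\sqrt{Lb}+1$. On the ball of Assumption 2, we have $\|J(W)\|\le M$, the map $r$ is $M$-Lipschitz, and $W\mapsto r(W)-J(0)W$ is $\varepsilon$-Lipschitz.

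Write (1) as $W(k+1)-W(k)=-\eta A_kr(k)$. Let $A_k^0$ be $A_k$ with all Jacobians evaluated at $W(0)$. While the iterates of the cycle lie in the ball, the resolvent identity gives

$$\|A_k\|,\ \|A_k^0\|\le M/\delta,\qquad\|A_k-A_k^0\|\le(1/\delta+2M^2/\delta^2)\,\varepsilon .$$

Take $C\ge2TM^2/\delta$. Suppose $W(jT),\dots,W(k)$ lie in the ball, with $k<jT+T$. Their residual norms are at most $(1+\eta M^2/\delta)^T\rho_j\le2\rho_j$. Hence

$$\|W(k+1)-W(jT)\|\le2TM\eta\rho_j/\delta\le C\eta\rho_j,$$

and $W(k+1)$ lies in the ball. By induction the whole cycle does, and $\|r(k)-r(jT)\|\le2TM^2\eta\rho_j/\delta$ throughout.

Now $r(k+1)-r(k)+\eta J(0)A_k^0r(jT)$ is the sum of a linearization error of norm at most $2\varepsilon\eta M\rho_j/\delta$ and the two terms

$$-\eta J(0)(A_k-A_k^0)r(k),\qquad-\eta J(0)A_k^0\big(r(k)-r(jT)\big).$$

Each is bounded by $\eta(\varepsilon+\eta)\rho_j$ times a constant depending only on $M,\delta,T$. Sum over the cycle, set $Z_j=\sum_kJ(0)A_k^0$, and enlarge $C$. The derivation of (2) shows that $\mathbb EZ_j=N$. ∎

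**Proof of Theorem 1.** Lemmas 1 and 2 give $w^\top Nw\ge L\mu\|w\|^2$. In particular $L\mu\le C$. Choose

$$\varepsilon=\eta_0=\frac{L\mu}{14C^2},\qquad\Gamma=\frac{2C}{L\mu\sqrt\beta}.$$

Let $\tau$ be the first $j$ with $C\eta\sum_{i\le j}\rho_i>\Gamma\rho_0$. This is a stopping time. By induction, Lemma 3 applies to every cycle $j<\tau$, and for these cycles

$$\mathbb E[\rho_{j+1}^2\mid\mathcal F_j]\le\big(1-2\eta L\mu+7C^2\eta(\varepsilon+\eta)\big)\rho_j^2\le(1-\eta L\mu)\rho_j^2 .$$

Thus $(1-\eta L\mu)^{-j}\rho_j^2\,\mathbb 1\{j\le\tau\}$ is a nonnegative supermartingale. By the maximal inequality, it never exceeds $\rho_0^2/\beta$, with probability at least $1-\beta$. On that event,

$$C\eta\sum_{i\le\tau}\rho_i\le\frac{C\eta\rho_0}{\sqrt\beta}\sum_{i\ge0}(1-\eta L\mu)^{i/2}\le\Gamma\rho_0 .$$

This forces $\tau=\infty$ and proves the bound. ∎

**Proof of Proposition 1.** (i) For the linearized network, the cycles act by i.i.d. matrices. So $\mathbb E\,r(jT)=M_\eta^jr(0)$, where $M_\eta=I-\eta N+\mathcal O(\eta^2)$, and $M_\eta=I-\eta N$ if $T=1$.

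In the stated range of $\eta$, the matrix $(I-M_\eta)/\eta$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda<0$. Then $|1-\eta\lambda|>1$. Hence $\|\mathbb E\,r(jT)\|$ grows exponentially unless a corresponding left eigenvector annihilates $r(0)$. Jensen's inequality gives the claim.

(ii) For $v$ outside a proper subspace, there is $t_0>0$ with $\|e^{-t_0N}v\|\ge\Lambda+3$. Put $j_0=\lfloor t_0/\eta\rfloor$ and $\Gamma=Ct_0e^{3Ct_0}$. By induction, Lemma 3 applies for all $j<j_0$, and

$$\rho_j\le(1+3C\eta)^j\rho_0\le e^{3Ct_0}\rho_0.$$

Unrolling the recursion,

$$r(j_0T)=(I-\eta N)^{j_0}r(0)+\sum_{j<j_0}(I-\eta N)^{j_0-1-j}\big(\mathcal E_j-\eta(Z_j-N)r(jT)\big).$$

For small $\eta$, the first term has norm at least $(\Lambda+2)\rho_0$. The errors $\mathcal E_j$ contribute $\mathcal O(\varepsilon+\eta)\rho_0$ in total. The remaining terms are martingale differences, and their sum has second moment $\mathcal O(\eta)\rho_0^2$. The implied constants depend only on $C$ and $t_0$. For small $\varepsilon$ and $\eta$, Chebyshev's inequality bounds each of the two contributions by $\rho_0$ with probability at least $1-\beta$. ∎

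#### A.3.2 Sharpness of the Threshold

We first realize the extremal $2\times2$ pair of Lemma 2 under uniform sampling. We then combine layers so that a negative quadratic form becomes a negative eigenvalue. Write $w_\theta=(\sqrt\theta,\sqrt{1-\theta})^\top$ and $\bar S=\mathrm{Diag}(s_1,s_2)$.

**Lemma 4.** *Let $\bar G$ be a symmetric $2\times2$ matrix with eigenvalues $a,b$. Let $p$ be rational and let $\theta=j/L'$ with integers $0<j<L'$. Let $n\to\infty$ through multiples of $L'$ with $pn$ an integer. There are symmetric $n\times n$ matrices $G_1,\dots,G_{L'}$ with spectrum $\{a,b\}$ such that*

$$\sum_{l=1}^{L'}N(G_l)\,\mathbf 1=L'\lambda_n\mathbf 1,\qquad\lambda_n\to w_\theta^\top\Phi(\bar G,\bar S)\,w_\theta .$$

**Proof of Lemma 4.** Take $\mathcal A\subset[n]$ of size $\theta n$. Let the columns of $U\in\mathbb R^{n\times2}$ be the normalized indicators of $\mathcal A$ and its complement. Let $\Delta$ be diagonal, with entries $a$ on $\mathcal A$ and $b$ elsewhere. Put $\Sigma=\mathrm{Diag}(a,b)$ and

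$$G=\Delta+U(\bar G-\Sigma)U^\top .$$

Then $\Delta U=U\Sigma$ and $GU=U\bar G$. Also $G=\Delta$ on the orthogonal complement of the range of $U$. So $G$ has spectrum $\{a,b\}$.

The diagonal matrix $Q=U^\top\Pi_BU$ lists the sampled fractions of the two sets, so $Q\to pI$ in probability. Direct multiplication gives

$$(\Pi_BG\Pi_B+\delta I)\,\Pi_BU=\Pi_BU\big(\Sigma+\delta I+(\bar G-\Sigma)Q\big).$$

The last factor tends to the invertible matrix $p\bar G+\bar S$. Hence $U^\top H_BU\to p(p\bar G+\bar S)^{-1}$ in probability. Since $\|H_B\|\le1/\delta$, the expectations converge too.

The matrix $H$ commutes with permutations within $\mathcal A$ and within its complement, so it preserves the range of $U$. By (2),

$$N(G)U=U\Phi_n,\qquad\Phi_n\to\Phi(\bar G,\bar S).$$

Now $\mathbf 1=\sqrt n\,Uw_\theta$. So $N(G)\mathbf 1$ takes one value $\phi_1$ on $\mathcal A$ and one value $\phi_2$ elsewhere, with

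$$\theta\phi_1+(1-\theta)\phi_2=w_\theta^\top\Phi_nw_\theta=:\lambda_n.$$

By symmetry, $\phi_1$ and $\phi_2$ do not depend on the choice of $\mathcal A$.

Split $[n]$ into $L'$ equal groups arranged in a cycle. Define $G_l$ by taking $\mathcal A$ to be the $j$ consecutive groups starting at group $l$. Each sample lies in exactly $j$ of these sets. Every entry of $\sum_lN(G_l)\mathbf 1$ therefore equals $j\phi_1+(L'-j)\phi_2=L'\lambda_n$. ∎

**Proof of Theorem 2.** Take $\bar G$ and $w$ from Lemma 2(ii). After conjugating by a diagonal sign matrix, $w$ has nonnegative entries. By continuity, there is $\gamma>0$ such that $w_\theta^\top\Phi(\bar G,\bar S)w_\theta\le-2\gamma$ on a nondegenerate interval of $\theta\in(0,1)$.

For large $L\ge3$, this interval contains a point $j/(L-1)$. Let $G_2,\dots,G_L$ be given by Lemma 4, with $n$ so large that $\lambda_n\le-\gamma$. Put $G_1=aI$, for which $N(G_1)=\frac{pah_1}{a+\delta}I$. Then $\mathbf 1$ is an eigenvector of $N$ with eigenvalue at most

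$$\frac{pah_1}{a+\delta}-(L-1)\gamma,$$

which is negative for large $L$.

It remains to realize these Gram matrices. Use the network $x\mapsto x^\top W_1\cdots W_L$ on the inputs $e_1,\dots,e_n\in\mathbb R^{n+1}$. Put $R_1=I$ and $R_l=G_l^{1/2}$ for $l\ge2$, and set

$$W_l=\mathrm{Diag}(R_l^{-1}R_{l+1},\,\omega_l)\quad(l<L),\qquad W_L=e_{n+1},$$

where $\omega_2=\sqrt a$ and all other $\omega_l=1$.

The inputs to layer $l$ are the rows of $[R_l\ \ 0]$. The backpropagated vector $W_{l+1}\cdots W_L$ is the same for all samples, with squared norm $a$ for $l=1$ and $1$ otherwise. The Gram matrix of layer $l$ is this squared norm times $R_lR_l^\top$, which equals $G_l$. ∎

#### A.3.3 Instability of Wide ReLU Networks

For $T=1$ and $\delta=0$, the matrix $GH_B$ interpolates a vector from its values on $B$ using the kernel $G$. Write $N_0(G)$ for its expectation. It is unchanged by rescaling $G$. It has trace $m$, and its eigenvalues are real and nonnegative.

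We use the following test:

$$\operatorname{tr}(N^2)>(\operatorname{tr}N)^2\quad\Longrightarrow\quad N\text{ has an eigenvalue with negative real part.}\tag{8}$$

Indeed, if all real parts are nonnegative, then $\operatorname{tr}(N^2)\le\sum_i(\operatorname{Re}\lambda_i)^2\le(\operatorname{tr}N)^2$.

Two interpolation schemes will arise as limits.

- Let $N_{\rm pl}$ be the average over $B$ of piecewise linear interpolation on the points $1,\dots,n$, with knots in $B$ and constant extension outside them.
- Let $V\in\mathbb R^{n\times m}$ have all $m\times m$ minors nonzero. Let $N_V$ be the average over $B$ of the map $r\mapsto VV_B^{-1}r_B$, where $V_B$ consists of the rows in $B$.

**Lemma 5.** *For $3\le m<n$, the quantity $\operatorname{tr}(N_{\rm pl}N_V)$ is unbounded above over such matrices $V$ whose first two columns are $\mathbf 1$ and $(1,\dots,n)^\top$.*

**Proof of Lemma 5.** Start from the Vandermonde matrix $(i^{\,j-1})_{i\le n,\,j\le m}$ and add $\zeta'e_n-\zeta e_1$ to its last column. Since $m\ge3$, the first two columns are unchanged. Define

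$$B_*=[m],\qquad \psi_i=\prod_{j=2}^m(i-j),\qquad\zeta_*=\psi_1=\pm(m-1)!\,.$$

At $(\zeta,\zeta')=(\zeta_*,0)$, only the minor indexed by $B_*$ vanishes. Indeed, minors avoiding row 1 are Vandermonde determinants. For $B=\{1\}\cup B'$, the minor vanishes exactly when $\prod_{j\in B'}(1-j)=\zeta_*$. Comparing absolute values forces $B'=\{2,\dots,m\}$. So for small $\zeta'$, the interpolation maps with $B\ne B_*$ stay bounded as $\zeta\to\zeta_*$.

Given $r$, let $g$ be the polynomial of degree at most $m-2$ that agrees with $r$ on $\{2,\dots,m\}$. The interpolant from $B_*$ is

$$g+\frac{v^\top r}{\zeta_*-\zeta}(\psi-\zeta e_1+\zeta'e_n),\qquad v^\top r:=r_1-g(1)=\sum_{i=1}^m(-1)^{i-1}\binom{m-1}{i-1}r_i .$$

As $\zeta\to\zeta_*$, it follows that

$$\operatorname{tr}(N_{\rm pl}N_V)=\binom nm^{-1}\frac{v^\top N_{\rm pl}(\psi-\zeta_*e_1+\zeta'e_n)}{\zeta_*-\zeta}+\mathcal O(1).\tag{9}$$

We claim that $v^\top N_{\rm pl}e_n\ne0$. The piecewise linear interpolant of $e_n$ is zero if $n\notin B$. Otherwise it is $i\mapsto(i-k)_+/(n-k)$, where $k\ge m-1$ is the second largest element of $B$. So $N_{\rm pl}e_n$ vanishes on $[m-1]$. It is positive at $m$, because of the batch $[m-1]\cup\{n\}$. Since $v$ is supported on $[m]$ and $v_m=\pm1$, the claim follows.

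We can therefore fix a small $\zeta'$ for which the numerator in (9) is nonzero. Now let $\zeta\to\zeta_*$ from the side that makes the quotient positive. ∎

**Proof of Theorem 3.** *Step 1: limiting kernels.* For unit inputs at angle $\phi_0=\phi$, define $\phi_j\in[0,\pi]$ and $k_l$ by

$$\cos\phi_{j+1}=\frac{\sin\phi_j+(\pi-\phi_j)\cos\phi_j}{\pi},\qquad k_l(\phi)=\cos\phi_{l-1}\prod_{j=l-1}^{L-2}\Big(1-\frac{\phi_j}\pi\Big).$$

Let $K_l$ be the matrix of $k_l$ on the dataset. We use the standard wide-network limit: for deterministic scalars $c_l>0$ depending on the width, $G_l/c_l\to K_l$ in probability. This is established layer by layer in the proof of [15, Theorem 3.1]. By homogeneity of ReLU, the layer variances only affect the $c_l$.

Each $K_l$ is positive definite on pairwise non-parallel inputs. To see this, note that $\frac12+\frac1\pi\arcsin s$ has nonnegative Taylor coefficients, infinitely many of them positive. So does its antiderivative $\cos\phi_j\mapsto\cos\phi_{j+1}$, and hence so does $k_l$ as a function of $\cos\phi$. The matrices $((x_i^\top x_j)^k)_{ij}$ are positive semidefinite and tend to $I$ as $k\to\infty$, which proves the claim.

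Since $\cos\phi_{j+1}=\cos\phi_j+\mathcal O(\phi_j^3)$, we also have

$$k_l(\phi)=1-\frac{L-l}\pi\phi+\mathcal O(\phi^2)\quad(l<L),\qquad k_L(\phi)=1-\frac{\phi^2}2+\mathcal O(\phi^3).\tag{10}$$

*Step 2: clustered inputs.* We compute a flat limit of kernel interpolation; see [16] for general results of this kind. Suppose $K=\mathbf 1\mathbf 1^\top-\gamma\Delta_\gamma$ is positive definite and $\Delta_\gamma\to\Delta$ as $\gamma\downarrow0$. Let $z$ be supported on $B$, and put $c=-\gamma z$ and $c_0=\mathbf 1^\top z$. Then $Kz=\Delta_\gamma c+c_0\mathbf 1$, and interpolation of $r$ amounts to

$$(\Delta_\gamma c+c_0\mathbf 1)_B=r_B,\qquad\mathbf 1^\top c+\gamma c_0=0 .\tag{11}$$

If this system is nonsingular at $\gamma=0$, the interpolation map converges to the one defined by the limiting system.

Take $V$ as in Lemma 5, with rows $(1,i,Y_i)$. For $\sigma,\omega>0$, put

$$z_i=(i,\sigma Y_i)\in\mathbb R^{m-1},\qquad x_i=\frac{(1,\omega z_i)}{\sqrt{1+\omega^2\|z_i\|^2}}\in\mathbb R^m\subset\mathbb R^d .$$

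These inputs are pairwise non-parallel, with angles $\omega\|z_i-z_j\|+\mathcal O(\omega^2)$. By (10), as $\omega\to0$ the matrices $K_l$ have the form above, with

$$\Delta_{ij}=\|z_i-z_j\|\quad(l<L),\qquad\Delta_{ij}=\|z_i-z_j\|^2\quad(l=L).$$

For $l=L$, the constraint $\mathbf 1^\top c=0$ makes $z\mapsto\sum_jc_j\|z-z_j\|^2+c_0$ affine, with gradient $-2\sum_jc_jz_j$. The points $(z_j)_{j\in B}$ are affinely independent, because $V_B$ is invertible. If the function vanishes on them, then $\sum_jc_jz_j=0$, so $c=0$ and $c_0=0$. The limiting system is thus nonsingular and gives affine interpolation. Hence $N_0(K_L)\to N_V$ for every $\sigma>0$.

For $l<L$, first take $\sigma=0$. With $\mathbf 1^\top c=0$, the function $s\mapsto\sum_jc_j|s-j|+c_0$ is piecewise linear with knots in $B$ and constant outside them. If it vanishes on $B$, it vanishes everywhere, so $c=0$ and $c_0=0$. The limiting system is therefore nonsingular at $\sigma=0$, and by continuity for small $\sigma$. Combining the layers,

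$$\lim_{\sigma\to0}\ \lim_{\omega\to0}\ \sum_{l=1}^LN_0(K_l)=N_*:=(L-1)N_{\rm pl}+N_V .$$

*Step 3: conclusion.* Both $N_{\rm pl}$ and $N_V$ are limits of matrices with real spectrum and trace $m$. So $\operatorname{tr}N_*=Lm$ and

$$\operatorname{tr}(N_*^2)\ge2(L-1)\operatorname{tr}(N_{\rm pl}N_V).$$

By Lemma 5, choose $V$ so that $N_*$ satisfies the strict inequality in (8). Fix a small $\sigma$ and then a small $\omega$ so that $\sum_lN_0(K_l)$ satisfies it too. This inequality and positive definiteness persist on an open set of datasets.

For each such dataset, the drift of layer $l$ is a function of $(G_l/c_l,\ \delta/c_l)$ that is continuous at $(K_l,0)$. With probability tending to one, $G_l/c_l$ lies in any prescribed neighborhood of $K_l$. Since $K_l$ has unit diagonal, $\alpha\le\alpha_0\lambda_0$ then implies $\delta/c_l\le2m\alpha_0$. For small enough $\alpha_0$, the test (8) applies to $N$. ∎

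When $\lambda_0>0$, no hidden layer is entirely inactive on any sample. Almost surely on this event, no pre-activation is zero. The network is then smooth near $W(0)$, as asserted after Assumption 2.

### A.4 Proofs of Section 5

**Proof of Corollary 1.** Let $P_0$ be the value of $P$ at $q=1$. Since

$$h_1=T+(T-1)qa/\delta,\qquad h_2=T+(T-1)qb/\delta,$$

we have $P\ge q^2P_0$. For $p>0$ it follows that

$$\mathcal R<\mathcal R_0(\delta):=\frac{(b-a)^2}{4\sqrt{P_0D}},$$

and $\mathcal R\to\mathcal R_0(\delta)$ as $p\to0$. With $g=T\delta+(T-1)ab/\delta$,

$$\frac{P_0D}{ab}=\big(g+Tb+(T-1)a\big)\big(g+Ta+(T-1)b\big).$$

The infimum of $g$ over $\delta>0$ is $2\sqrt{T(T-1)ab}$. At this value the two factors are

$$\big(\sqrt{Tb}+\sqrt{(T-1)a}\big)^2\quad\text{and}\quad\big(\sqrt{Ta}+\sqrt{(T-1)b}\big)^2.$$

Writing $\chi=(\kappa+1)/\sqrt\kappa$, we obtain

$$\sup_{\delta>0}\mathcal R_0(\delta)=\frac{\chi^2-4}{4\big(2T-1+\chi\sqrt{T(T-1)}\big)} .$$

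This is at most 1 exactly when $\chi\le2\sqrt{T(T-1)}+2\sqrt{T(T+1)}$, that is, when $\kappa\le\kappa_T$. Theorems 1 and 2 give the first two claims.

For two layers, take $\delta=\sqrt{ab}$ and $w=w_{1/2}$. As $p\to0$, the matrix $\Phi(\bar G,\bar S)/p$ tends to a positive multiple of $\bar GZ$, where

$$Z=\mathrm{Diag}(1+\zeta,1-\zeta),\qquad\zeta=\frac{\sqrt\kappa-1}{(2T-1)(\sqrt\kappa+1)} .$$

Choose $\bar G=\frac{a+b}2I+\frac{b-a}2E$, where $E$ is the reflection sending $w$ to $-Zw/\|Zw\|$. Then

$$2w^\top\bar GZw=a+b-(b-a)\sqrt{1+\zeta^2}.$$

This is negative exactly when $\zeta>2\sqrt\kappa/(\kappa-1)$, that is, when $\chi>4T$.

In that case, for small rational $p$ and large $n$, Lemma 4 with $L'=2$ gives $G_1,G_2$ whose drift matrix has a negative eigenvalue. They are the Gram matrices of the linear network whose inputs are the rows of $[G_1^{1/2}\ \ 0]$ and whose weights are $W_1=\mathrm{Diag}(G_1^{-1/2}G_2^{1/2},1)$ and $W_2=e_{n+1}$. ∎

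**Proof of Corollary 2.** For $T=1$ we have $P=ab$, and rearranging (4) gives the first claim. Its left side increases strictly from $\sqrt{ab}$ as $\delta$ grows from zero. So it holds for all $\delta>0$ exactly when $q(b-a)^2\le4ab(2-q)$, that is, when $q\le8\kappa/(\kappa+1)^2$. Finally, the left side is $\delta+\mathcal O(b)$ and the right side is $(1+o(1))\,qb\sqrt\kappa/4$. ∎
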